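\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cb}{\mathcal B}
\newcommand{\ce}{\mathcal E}
\newcommand{\ch}{\mathcal H}
\newcommand{\cn}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\he}{\widehat{\mathcal E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\te}{\vartheta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimality of the zero squares statistic]{Minimax optimality of the zero squares statistic for stochastic differential equations with additive fractional noise}
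\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero squares contrast of Neuenkirch and Tindel contains a model-free estimator of the mean squared drift of a gradient system driven by fractional Brownian motion. For contractive Lipschitz drifts, we show that a sliding version of this estimator converges at the rate $T^{-\min(2H/3,\,1-H)}$ in every dimension. For $H>1/4$ and sufficiently large dimension, no estimator does better. We also obtain a strongly consistent zero squares procedure for every $H<1/2$.
\end{abstract}

\maketitle

\section{Introduction}

The object of this article is the stochastic differential equation (SDE)
\begin{equation}\label{sde}
Y_t=\int_0^t b(Y_s)\,ds+B_t,\qquad t\in[0,T],
\end{equation}
in $\R^d$, with unknown drift $b$. The coordinates of $B$ are independent fractional Brownian motions (fBm), that is, centred Gaussian processes on $\R$ with $B^i_0=0$ and $\be|B^i_t-B^i_s|^2=|t-s|^{2H}$. The Hurst parameter $H\in(0,1)$ is known. We take $H\neq1/2$ throughout, so that $Y$ is neither a Markov process nor a semimartingale. We fix constants $0<c_1<c_2$ and work under the following condition.

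\begin{hypothesis}\label{hyp}
We have $b=\nabla U$ for some $U\in\mathcal C^2(\R^d;\R)$ with $-c_2I\le\nabla^2U\le-c_1I$, and $|b(0)|\le\sqrt d$. The set of these drifts is denoted by $\cb_d$.
\end{hypothesis}

For such a drift, $Y$ approaches a stationary solution $\overline Y$, see \cite{GKN}. Given $H>1/2$, a parametric family of gradient drifts $b(\cdot;\te)$ and observations at the times $t_k=k\alpha_n$, Neuenkirch and Tindel \cite{NT} studied the contrast
$$
Q_n(\te)=\frac1{n\alpha_n^2}\sum_{k=0}^{n-1}\Big(|Y_{t_{k+1}}-Y_{t_k}-\alpha_nb(Y_{t_k};\te)|^2-d\,\alpha_n^{2H}\Big).
$$
They identified its limit as
\begin{equation}\label{L}
L(\te)=\be|b(\overline Y_0;\te)|^2-\be|b(\overline Y_0;\te_0)|^2
\end{equation}
and estimated the true parameter $\te_0$ by a zero of $Q_n$, whence the name ``zero squares''.

The second term in \eqref{L} is produced by the squared increments alone: it survives when the model drift is replaced by $0$. So $Q_n$ contains an estimator of the stationary and of the realized mean squared drift,
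$$
\ce(b)=\be|b(\overline Y_0)|^2,\qquad \ce_T(b)=\frac1T\int_0^T|b(Y_t)|^2\,dt,
$$
which makes no attempt to estimate $b$. \emph{How accurate is this estimator, and can any other procedure do better?} To answer this, we average it over all translates of a grid of mesh $h$ and set
\begin{equation}\label{est}
\he_{T,h}=\frac1{Th^2}\int_0^{T-h}\Big(d\,h^{2H}-|Y_{t+h}-Y_t|^2\Big)\,dt.
\end{equation}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and
$$
\nu(T,h)=\begin{cases}T^{-1/2}h^{2H-3/2},&H<3/4,\\ T^{-1/2}\sqrt{\log T},&H=3/4,\\ T^{2H-2},&H>3/4.\end{cases}
$$

\begin{theorem}\label{upper}
For every $p\ge2$ there is a constant $C=C(p,H,c_1,c_2)$ such that, for all $d\ge1$, $b\in\cb_d$, $T\ge2$ and $h\in[1/T,1]$,
\begin{align}
\|\he_{T,h}-\ce_T(b)\|_p&\le C\big(d\,h^{2H}+d/T+\sqrt d\,\nu(T,h)\big),\label{up1}\\
\|\ce_T(b)-\ce(b)\|_p&\le C\big(d/T+\sqrt d\,T^{-\min(1/2,\,1-H)}\big).\label{up2}
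\end{align}
\end{theorem}

The single choice $h=T^{-1/3}$ serves for all Hurst parameters. With it, the errors for $\ce(b)$ and $\ce_T(b)$ are at most $Cd\,r_T$ and $Cd\,\widetilde r_T$ respectively, where
$$
r_T=T^{-\min(2H/3,\;1-H)},\qquad \widetilde r_T=T^{-\min(2H/3,\;2-2H)},
$$
except that the second bound carries a factor $\sqrt{\log T}$ when $H=3/4$. Our main result is that these rates cannot be improved. Denote by $P_b$ the law of $(Y_t)_{t\le T}$, and put $d_H=4/H$ for $H>1/2$ and $d_H=16/H$ for $H<1/2$.

\begin{theorem}\label{lower}
Let $H>1/4$ and $d\ge d_H$. There is $c=c(H,d,c_1,c_2)>0$ such that, for all large $T$, every estimator $\widetilde\ce$ based on $(Y_t)_{t\le T}$ satisfies
\begin{align}
\sup_{b\in\cb_d}P_b\big(|\widetilde\ce-\ce(b)|\ge c\,r_T\big)&\ge c,\label{low1}\\
\sup_{b\in\cb_d}P_b\big(|\widetilde\ce-\ce_T(b)|\ge c\,\widetilde r_T\big)&\ge c.\label{low2}
\end{align}
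No condition on $d$ is needed for \eqref{low1} if $H\ge3/5$, nor for \eqref{low2} if $H\ge3/4$.
\end{theorem}

In particular, in the range $H>1/2$ of \cite{NT}, the minimax rate for $\ce(b)$ is $r_T$ in every dimension $d\ge8$. It changes at $H=3/5$. Below this value the obstruction is a fine oscillation of the drift, and above it the obstruction is the long memory of the noise.

Theorem \ref{upper} also applies to the parametric problem. It is asked in \cite{NT} whether some adaptation of the zero squares estimator converges for $H<1/2$. As there, let $\alpha_n=\kappa n^{-\alpha}$ with $\kappa>0$ and $\alpha\in(0,1)$. Put $\beta=\min\{\frac{1-\alpha}3,\frac{\alpha H}{2+H}\}$, $\ell_n=\lceil n^{\alpha-\beta}\rceil$, $h_n=\ell_n\alpha_n$ and
$$
\widetilde Q_n(\te)=\frac1n\sum_{k=0}^{n-1}|b(Y_{t_k};\te)|^2+\frac1{nh_n^2}\sum_{k=0}^{n-\ell_n-1}\Big(|Y_{t_{k+\ell_n}}-Y_{t_k}|^2-d\,h_n^{2H}\Big).
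$$

\begin{corollary}\label{cor}
Let $\Theta$ be a compact convex subset of a Euclidean space. Let $b(x;\te)$ be continuously differentiable, with $b$, $\partial_xb$ and $\partial_\te b$ of polynomial growth in $x$, uniformly in $\te$. Assume that the true drift $b(\cdot;\te_0)$ belongs to $\cb_d$. Then $\widetilde Q_n\to L$ uniformly on $\Theta$, almost surely. If $\te_0$ is the only zero of $L$, then any minimizers of $|\widetilde Q_n|$ converge almost surely to $\te_0$.
\end{corollary}

These results relate to earlier work as follows.

\smallskip\noindent
(i) The closest continuation of \cite{NT} is due to Amorino, Puel and Shevchenko \cite{APS}. For a growing number of interacting particles on a fixed time interval, they obtain consistency and asymptotic normality for $H>1/4$, using a trapezoidal contrast and up to five derivatives of the drift. The continuous-time least squares estimator of \cite{HNZ} also requires $H>1/4$. The method of \cite{PTV} covers all $H$ by comparing the data with simulated invariant measures. Corollary \ref{cor} needs one derivative, no lower bound on $H$ and no simulation.

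\smallskip\noindent
(ii) Nonparametric work on \eqref{sde} has mainly concerned the drift itself \cite{Sa,CM} or the stationary density \cite{ANPS}; see also the survey \cite{ABP}. We know of no published minimax rate for $\ce(b)$ or $\ce_T(b)$ in this model.

\smallskip\noindent
(iii) For quadratic functionals of a Lipschitz density in dimension $d>4$, the classical rate from $n$ observations is $n^{-4/(4+d)}$, see \cite{BR,BM}. Our prior, made of bumps with random signs, comes from this literature. In regression, knowledge of the noise level is known to give testing rates which do not deteriorate with $d$, see \cite{GL}. What is specific to \eqref{sde} is that the bumps act on the path which samples them, and that the memory of the noise couples all their signs.

\smallskip\noindent
(iv) For Brownian dynamics, the link between the variance of the force and the curvature of the mean squared displacement is known in physics, see the variance sum rule of \cite{DT}.

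\medskip
Three comments on the scope of the theorems are in order.

\smallskip\noindent
(a) We do not determine the minimax rate for $H\le1/4$, see Remark \ref{quarter}, nor in the low dimensions excluded by Theorem \ref{lower}. For $\ce_T(b)$, a factor $\sqrt{\log T}$ separates our bounds at $H=3/4$.

\smallskip\noindent
(b) Unlike \cite{NT}, we assume a bounded derivative of the drift and an identity diffusion matrix. On the other hand, only the true drift has to be a gradient in Corollary \ref{cor}.

\smallskip\noindent
(c) The lag $h_n$ has to be distinguished from the mesh $\alpha_n$. For $H<3/4$, the pure noise part of $Q_n$ has a variance of order $n^{-1}\alpha_n^{4H-4}$, which tends to zero only if $\alpha<1/(4-4H)$. The contrast $\widetilde Q_n$ works for every $\alpha\in(0,1)$.

\medskip
As an illustration, take the fractional Ornstein-Uhlenbeck drift $b(x)=-\lambda x$. Then $\ce(b)=dH\Gamma(2H)\lambda^{2-2H}$ and
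$$
\be|\overline Y_h-\overline Y_0|^2=d\,h^{2H}-\ce(b)\,h^2+O(h^{2+2H}).
$$
The bias term $h^{2H}$ in \eqref{up1} says that a nonlinear drift with a single bounded derivative behaves no worse than this example.

Section \ref{aux} collects the tools. The upper bounds are proved in Section \ref{sec:up} and the lower bounds in Section \ref{sec:low}.

\section{Auxiliary Results}\label{aux}

The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $T$, $h$ or $b$. In Subsections \ref{flow}--\ref{ker} and in Section \ref{sec:up} they do not depend on $d$ either. We may assume that $p$ is an even integer.

\subsection{Moment Bounds and the Linearized Flow}\label{flow}

For $\lambda>0$, the solution of \eqref{sde} with drift $-\lambda x$ is
\begin{equation}\label{ou}
X_t=B_t-\lambda\int_0^te^{-\lambda(t-u)}B_u\,du=e^{-\lambda t}B_t+\lambda\int_0^te^{-\lambda(t-u)}(B_t-B_u)\,du.
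\end{equation}

\begin{lemma}\label{mom}
For $b\in\cb_d$ and $s,t\ge0$ we have $|Y_t-\overline Y_t|\le e^{-c_1t}|\overline Y_0|$ and
$$
\|Y_t\|_p+\|b(Y_t)\|_p+\|\overline Y_0\|_p\le C\sqrt d,\qquad \|Y_t-Y_s\|_p\le C\sqrt d\,|t-s|^H.
$$
\end{lemma}

\begin{proof}
The first claim follows from $\la b(x)-b(y),x-y\ra\le-c_1|x-y|^2$. For $\lambda=c_1$, the same inequality gives
$$
|Y_t-X_t|\le\int_0^te^{-c_1(t-s)}|b(X_s)+c_1X_s|\,ds,
$$
and $\|X_s\|_p\le C\sqrt d$ by \eqref{ou}. This bounds $Y_t$ and $b(Y_t)$, and then $\overline Y_0$ by Fatou's lemma. The increment bound follows from \eqref{sde} if $|t-s|\le1$, and from the bound on $Y_t$ otherwise.
\end{proof}

Write $b_t=b(Y_t)$ and $A_t=\nabla^2U(Y_t)$. For $s\le t$, let $J_{t,s}$ solve $\partial_tJ_{t,s}=A_tJ_{t,s}$ with $J_{s,s}=I$. In operator norm,
\begin{equation}\label{J}
|A_t|\le c_2,\qquad |J_{t,s}|\le e^{-c_1(t-s)},\qquad\text{and}\quad \partial_sJ_{t,s}=-J_{t,s}A_s.
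\end{equation}

\subsection{Malliavin Calculus}

Let $\ch$ be the completion of the $\R^d$-valued step functions for the norm
$$
\|\psi\|_\ch^2=\be\Big(\int\la\psi,dB\ra\Big)^2=c_H\int_\R|\widehat\psi(\omega)|^2|\omega|^{1-2H}\,d\omega.
$$
For $H>1/2$ this equals $H(2H-1)\iint\la\psi_s,\psi_t\ra|t-s|^{2H-2}\,ds\,dt$. Let $D$ and $\delta$ be the Malliavin derivative and the divergence. Differentiating \eqref{sde} gives $D_sY_t=J_{t,s}\1_{[0,t]}(s)$. We use the product rule $F\delta(u)=\delta(Fu)+\la DF,u\ra$, Meyer's inequality \cite[Chapter 1]{Nu} and the Gaussian Poincar\'e inequality \cite{NPR}:
\begin{align}
\|\delta(u)\|_p&\le C_p\big(\big\|\|u\|_\ch\big\|_p+\big\|\|Du\|_{\ch\otimes\ch}\big\|_p\big),\label{meyer}\\
\|F-\be F\|_p&\le C_p\big\|\|DF\|_\ch\big\|_p.\label{poinc}
\end{align}

\begin{lemma}\label{psi}
For $v\in L^2([0,T];\R^d)$ set $\psi_v(s)=\1_{[0,T]}(s)\int_s^TJ_{t,s}^*v_t\,dt$. Then
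$$\|\psi_v\|_\ch\le CT^{(H-1/2)^+}\|v\|_{L^2}.$$
\end{lemma}

\begin{proof}
On $(0,T)$ we have $\psi_v'=-v-A\psi_v$. By \eqref{J},
$$\|\psi_v\|_{L^2}+|\psi_v(0)|+\|\psi_v'\|_{L^2(0,T)}\le C\|v\|_{L^2}.$$
For $H>1/2$, Young's inequality gives $\|\psi_v\|_\ch^2\le CT^{2H-1}\|\psi_v\|_{L^2}^2$. For $H<1/2$, the frequencies $|\omega|\le1$ contribute at most $C\|\psi_v\|^2_{L^2}$. For $|\omega|>1$ we use $i\omega\widehat{\psi_v}(\omega)=\psi_v(0)+\int_0^Te^{-i\omega s}\psi_v'(s)\,ds$, Plancherel's theorem, and the fact that $|\omega|^{-1-2H}$ is bounded and integrable there.
\end{proof}

\subsection{Smoothed Covariance Kernels}\label{ker}

Let $\rho_h(t)=h^{-2}(h-|t|)^+$, whose Fourier transform is $(2\sin(h\omega/2)/(h\omega))^2$. Put $G_0(t)=H\operatorname{sgn}(t)|t|^{2H-1}$ and $G_h=\rho_h*G_0$. The function $G_h$ is odd, and
$$
\gamma_h(t):=G_h'(t)=\frac{|t+h|^{2H}+|t-h|^{2H}-2|t|^{2H}}{2h^2}
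$$
is the covariance function of $(B^i_{t+h}-B^i_t)/h$. Since $\rho_1$ is an even probability density, $G_1(t)-G_0(t)=O(|t|^{2H-3})$ at infinity. By scaling,
\begin{equation}\label{G}
|\gamma_h(t)|\le C(h+|t|)^{2H-2},\qquad \|G_h-G_0\|_{L^1(\R)}\le Ch^{2H}.
\end{equation}

\subsection{Girsanov's Theorem}

We recall some facts from \cite{DU,NO}. On $[0,T]$, the process $B$ is a Volterra transform of a Brownian motion $W$ which generates the same filtration. There is a causal linear operator $\cR$ such that adding $\int_0^\cdot\cR v$ to $W$ adds $\int_0^\cdot v$ to $B$.

The quantity $\|\cR v\|_{L^2}$ is the Cameron-Martin norm of $\int_0^\cdot v$. It is thus the supremum of $\int_0^T\la v,\psi\ra$ over step functions $\psi$ on $[0,T]$ with $\|\psi\|_\ch\le1$. By Plancherel's theorem, $\|\cR v\|_{L^2}^2\le C\int|\widehat{v\1_{[0,T]}}|^2|\omega|^{2H-1}d\omega$. For $H<1/2$ this reads
\begin{equation}\label{Rrough}
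\|\cR v\|_{L^2}^2\le C\cn(v),\qquad \cn(v):=\int_0^T\!\!\int_0^T\frac{\la v_t,v_s\ra}{|t-s|^{2H}}\,ds\,dt,
\end{equation}
where $\cn$ is a nonnegative quadratic form. For $H>1/2$, extension by zero is bounded on the Sobolev space of order $H-1/2<1/2$ over $(0,1)$, see \cite[Chapter 1, Section 11]{LM}. After scaling we get
\begin{equation}\label{Rsmooth}
\|\cR v\|_{L^2}^2\le C\int_0^T\!\!\int_0^T\frac{|v_t-v_s|^2}{|t-s|^{2H}}\,ds\,dt+CT^{1-2H}\int_0^T|v_t|^2\,dt.
\end{equation}
If $g$ is bounded and Lipschitz, then
\begin{equation}\label{girs}
\log\frac{dP_{b+g}}{dP_b}(Y)=\int_0^T\la\cR g(Y),dW\ra-\frac12\|\cR g(Y)\|_{L^2}^2.
\end{equation}
Indeed, Novikov's condition is immediate from \eqref{Rrough} if $H<1/2$. If $H>1/2$, then $|g(x)-g(y)|^2$ is bounded by a multiple of $|x-y|$. So by \eqref{Rsmooth}, $\|\cR g(Y)\|_{L^2}^2$ grows at most linearly in a H\"older norm of $B$ of order in $(2H-1,H)$, and Fernique's theorem applies.

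\subsection{Occupation Times of the Ornstein-Uhlenbeck Process}

\begin{lemma}\label{occ}
Let $X$ be given by \eqref{ou}. Each coordinate of $X_t-X_s$ has variance at least $c(|t-s|\wedge1)^{2H}$. If $dH>1$, then for all integers $k\ge1$, all $r>0$ and $t\in[0,T]$,
$$
\Big\|\int_0^T\1_{\{|X_u-X_t|\le r\}}\,du\Big\|_k\le C_k\,(r^{1/H}+Tr^d).
$$
\end{lemma}

\begin{proof}
Insert the Mandelbrot-Van Ness representation of $B$ into the first formula of \eqref{ou}. At a time $u\in(0,t)$, the resulting kernel of $X_t$ is at least $c(t-u)^{H-1/2}(1-2\lambda(t-u))$. Hence, given the underlying white noise up to a time $s\in[0,t)$, the coordinates of $X_t$ are independent Gaussian variables of variance at least $c((t-s)\wedge1)^{2H}$. This proves the first claim. It also bounds the conditional probability of $\{|X_t-X_s|\le2r\}$ by $\chi(t-s)$, where $\chi(a)=\min\{1,Cr^d(a\wedge1)^{-dH}\}$.

Now write the $k$-th moment as an integral over $u_1,\dots,u_k$, and order the times $t,u_1,\dots,u_k$. On the event in question, all consecutive increments of $X$ have norm at most $2r$. Successive conditioning bounds the moment by $(k+1)!\,(\int_0^T\chi)^k$, and $\int_0^T\chi\le C(r^{1/H}+Tr^d)$.
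\end{proof}

\subsection{A Lemma on Minimax Lower Bounds}

The following variant of Le Cam's argument allows for a target $\Psi(b,y)$ which depends on the observed path $y$. We write $\KL$ for the relative entropy.

\begin{lemma}\label{lecam}
Let $b_0\in\cb_d$, and let $(b_\sigma)$ be a measurable family in $\cb_d$ with a prior $\mu(d\sigma)$. Put $\mathbb P(d\sigma,dy)=\mu(d\sigma)P_{b_\sigma}(dy)$. Let $\mathbb Q$ be a law of $(\sigma,y)$ whose second marginal is $P_{b_0}$. If
$$
\mathbb Q\big(|\Psi(b_\sigma,y)-\Psi(b_0,y)|\ge2r\big)\ge p_0\quad\text{and}\quad\KL(\mathbb Q\,|\,\mathbb P)\le p_0^2/2,
$$
then every estimator satisfies $\sup_{b\in\cb_d}P_b(|\widetilde\ce(y)-\Psi(b,y)|\ge r)\ge p_0/4$.
\end{lemma}

\begin{proof}
Call the supremum $s$. By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ differ by at most $p_0/2$ on every event. The triangle inequality then gives $p_0\le s+(s+p_0/2)$.
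\end{proof}

\section{Proof of Theorem \ref{upper} and Corollary \ref{cor}}\label{sec:up}

Set
$$
\xi^h_t=\int\rho_h(t-u)\,dB_u=\frac1{h^2}\int_{t-h}^t(B_{r+h}-B_r)\,dr,
$$
so that $\|\xi^h_t\|_p\le C\sqrt d\,h^{H-1}$, and
$$
S_h=\int_0^T\la b_t,\xi^h_t\ra\,dt,\qquad Z_h=\frac1{h^2}\int_0^{T-h}\big(|B_{r+h}-B_r|^2-d\,h^{2H}\big)\,dr.
$$
We insert $Y_{r+h}-Y_r=B_{r+h}-B_r+\int_r^{r+h}b_t\,dt$ into $-T\he_{T,h}$ and expand the square. The noise term is $Z_h$. By Fubini's theorem, the cross term is $2S_h$ up to a contribution from $t\in[0,h]\cup[T-h,T]$, whose $L^p$-norm is at most $Cdh^H$. For the drift term we use
$$
\Big|\frac1h\int_r^{r+h}b_t\,dt\Big|^2=\frac1h\int_r^{r+h}|b_t|^2dt-\frac1{2h^2}\int_r^{r+h}\!\!\int_r^{r+h}|b_t-b_u|^2\,du\,dt
$$
and Lemma \ref{mom}. Altogether,
\begin{equation}\label{dec}
\big\|T(\ce_T-\he_{T,h})-Z_h-2(S_h+T\ce_T)\big\|_p\le Cd\,(1+Th^{2H}).
\end{equation}
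The variable $Z_h$ lies in the second Wiener chaos, where all $L^p$-norms are equivalent. Thus \eqref{G} yields
\begin{equation}\label{Z}
\|Z_h\|_p^2\le CdT\int_0^T\gamma_h(t)^2\,dt\le CdT^2\nu(T,h)^2.
\end{equation}
Moreover $D(T\ce_T)=\psi_v$ with $v_t=2A_tb_t$. So \eqref{poinc} and Lemma \ref{psi} give
\begin{equation}\label{ET}
\|\ce_T-\be\ce_T\|_p\le C\sqrt d\,T^{-\min(1/2,\,1-H)}.
\end{equation}

It remains to show that $S_h$ nearly cancels $T\ce_T$. By the product rule,
\begin{equation}\label{ibp}
S_h=\delta\big(\rho_h*(b_\cdot\1_{[0,T]})\big)+\int_0^TV_h(t)\,dt,\qquad V_h(t)=\int_0^t\tr(A_tJ_{t,s})\,\gamma_h(t-s)\,ds.
\end{equation}
The next lemma controls the trace term without differentiating $A$.

\begin{lemma}\label{trace}
For $h>0$ we have
\begin{equation}\label{V}
V_h(t)=\tr(A_tJ_{t,0})\,G_h(t)-\int_0^t\tr(A_tJ_{t,s}A_s)\,G_h(t-s)\,ds.
\end{equation}
If $V_0$ is defined by \eqref{V} with $h=0$, then $\int_0^T|V_h-V_0|\,dt\le CdTh^{2H}$ for every path.
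\end{lemma}

\begin{proof}
Integrate by parts in $s$, using \eqref{J}. The boundary term at $s=t$ vanishes because $G_h(0)=0$. Both traces in \eqref{V} are bounded by $Cd$, so the estimate follows from \eqref{G}.
\end{proof}

\begin{lemma}\label{cancel}
We have $\|S_h+T\ce_T\|_p\le C\big(d+dTh^{2H}+\sqrt d\,T\nu(T,h)\big)$.
\end{lemma}

\begin{proof}
Note first that $\|U(Y_T)-U(0)\|_p\le Cd$ by Lemma \ref{mom}.

\smallskip\noindent\emph{The case $H>1/2$.}
As $h'\to0$, the path $\rho_{h'}*B$ tends to $B$ in H\"older norms of order less than $H$ on $[0,T]$. Hence $S_{h'}$ converges almost surely to the Young integral $S_0=\int_0^T\la b_t,dB_t\ra$. As in \cite{NT}, the chain rule gives $S_0+T\ce_T=U(Y_T)-U(0)$.

For $0<h'<h$ we have $|\widehat\rho_h-\widehat\rho_{h'}|\le C\min(1,h^2\omega^2)$. So convolution with $\rho_h-\rho_{h'}$ maps $L^2$ into $\ch$ with norm at most $Ch^{H-1/2}\le C$. By \eqref{J} we also have $\|Db_t\|^2_{\ch\otimes\R^d}\le Cd$. Therefore \eqref{meyer}, \eqref{ibp} and Lemma \ref{trace} imply
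$$
\|S_h-S_{h'}\|_p\le C\big(\sqrt{dT}+dTh^{2H}\big).
$$
We let $h'\to0$ by Fatou's lemma, and conclude since $\sqrt T\le CT\nu(T,h)$.

\smallskip\noindent\emph{The case $H<1/2$.}
Here we treat the fluctuation and the mean separately. We have $DS_h=\rho_h*(b_\cdot\1_{[0,T]})+\psi_v$ with $v_t=A_t\xi^h_t$. Since $|\omega|^{1/2-H}\widehat\rho_h(\omega)\le Ch^{H-1/2}$, inequality \eqref{poinc} and Lemma \ref{psi} give
$$
\|S_h-\be S_h\|_p\le C\sqrt{dT}\,h^{H-1}\le C\sqrt d\,T\nu(T,h).
$$
In view of \eqref{ET}, \eqref{ibp} and Lemma \ref{trace}, it now suffices to prove that
\begin{equation}\label{mean}
\be\int_0^TV_0(t)\,dt+T\,\be\ce_T=\be\,U(Y_T)-U(0).
\end{equation}
Let $\zeta_t=(B_{t+a}-B_t)/a$ for $a\in(0,1)$, and let $Y^a$ solve $\dot Y^a=b(Y^a)+\zeta$ with $Y^a_0=0$. The ordinary chain rule gives
$$
U(Y^a_T)-U(0)=\int_0^T|b(Y^a_t)|^2\,dt+\int_0^T\la b(Y^a_t),\zeta_t\ra\,dt.
$$
Let $A^a,J^a$ be the analogues of $A,J$ along $Y^a$. Since $\zeta$ has covariance $\gamma_a$, Gaussian integration by parts yields
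$$\be\la b(Y^a_t),\zeta_t\ra=\be\int_0^t\tr(A^a_tJ^a_{t,s})\,\gamma_a(t-s)\,ds,$$
which we rewrite as in \eqref{V}. As $a\to0$, Gronwall's lemma shows that $\sup_{t\le T}|Y^a_t-Y_t|\to0$ almost surely and in $L^2$. Thus $A^a\to A$ and $J^a\to J$ boundedly, while $\|G_a-G_0\|_{L^1}\to0$. This proves \eqref{mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Inequality \eqref{up1} follows from \eqref{dec}, \eqref{Z} and Lemma \ref{cancel}. Lemma \ref{mom} gives $|\be\ce_T-\ce|\le Cd/T$, which together with \eqref{ET} proves \eqref{up2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first term of $\widetilde Q_n$ converges almost surely and uniformly to $\be|b(\overline Y_0;\te)|^2$. This is \cite[Lemma 3.1]{NT}, whose proof does not use $H>1/2$.

Let $T_n=n\alpha_n$. The second term is a Riemann sum for $-\he_{T_n,h_n}$. By Lemma \ref{mom} and the choice of $\beta$, the discretization error is at most $Cd\,h_n^{H-2}\alpha_n^H=O(h_n^{2H})$ in $L^p$. Moreover $T_n^{-1/3}=O(h_n)$. By Theorem \ref{upper}, the second term therefore tends to $-\ce(b(\cdot;\te_0))$ in every $L^p$, at a polynomial rate independent of $p$. The Borel-Cantelli lemma gives almost sure convergence. Finally, $L$ is continuous, so every limit point of minimizers of $|\widetilde Q_n|$ is a zero of $L$.
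\end{proof}

\begin{remark}
If $\alpha\ge(2+H)/(2+4H)$, then $h_n$ is of order $T_n^{-1/3}$. In this case the proof shows that discrete observations give the same rates as the continuous path.
\end{remark}

\section{Proof of Theorem \ref{lower}}\label{sec:low}

Most of the work concerns the rate $T^{-2H/3}$. Until the final proof, we assume $H>1/4$ and $d\ge d_H$. Set
$$
\tau=T^{-1/3},\qquad\ep=\tau^H,\qquad\lambda=(c_1+c_2)/2,\qquad b_0(x)=-\lambda x.
$$
Thus $T\tau^3=1$ and $\ep^2=T^{-2H/3}$. Expectations $\be$ refer to the process $X$ of \eqref{ou}, whose law is $P_{b_0}$. Constants may now depend on $d$, but not on the small parameter $\eta\in(0,1)$ introduced below.

Choose a real Schwartz function $\varphi$ with $\int|\nabla\varphi|^2=1$, whose Fourier transform is supported in $(-\pi,\pi)^d$. For $j\in\mathbb Z^d$ and $\sigma\in\{-1,1\}^{\mathbb Z^d}$, put
$$
g_j(x)=\eta\ep\,\nabla\varphi(x/\ep-j),\qquad g_\sigma=\sum_j\sigma_jg_j,\qquad b_\sigma=b_0+g_\sigma.
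$$
The field $g_\sigma$ is a gradient with $|g_\sigma|\le C\eta\ep$ and $|\nabla g_\sigma|\le C\eta$. Hence $b_\sigma\in\cb_d$ for small $\eta$. Under the prior $\mu$, the $\sigma_j$ are independent fair signs. By the support condition, Poisson summation gives
\begin{equation}\label{Phi}
\sum_jg_j(x)g_j(y)^*=\eta^2\ep^2\,\Phi\Big(\frac{x-y}\ep\Big),\qquad\Phi(z)=-\nabla_z^2\int\varphi(z+u)\varphi(u)\,du.
\end{equation}
Here $\Phi$ is an even matrix-valued Schwartz function with $\tr\Phi(0)=1$.

For a bounded real sequence $m=(m_j)$, define
$$
q(m)=\Big\|\cR\sum_jm_jg_j(X)\Big\|_{L^2}^2,\qquad q_j=\|\cR g_j(X)\|_{L^2}^2,\qquad M_j=\int_0^T\la\cR g_j(X),dW\ra.
$$
These are functionals of the path $X$, and by \eqref{girs},
\begin{equation}\label{lik}
\log\frac{dP_{b_\sigma}}{dP_{b_0}}(X)=\sum_j\sigma_jM_j-\frac12q(\sigma).
\end{equation}
The posterior law of $\sigma$ is thus an Ising model with random couplings. Following the mean field method of statistical mechanics, we replace it by a product measure. Let
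$$\Omega_0=\Big\{\sup_j|M_j|\le1/2\Big\},\qquad \overline m_j=M_j\1_{\Omega_0}.$$
We define $\mathbb Q$ as the law under which the path is $X$ and, given $X$, the $\sigma_j$ are independent with means $\overline m_j$. The next four lemmas verify the assumptions of Lemma \ref{lecam}.

Let $w(z)=(1+|z|)^{-d-1}$ and $w_j(x)=w(x/\ep-j)$. Then
\begin{equation}\label{w}
\sum_jw_j\le C,\qquad w_j(x)w_j(y)\le w\big((x-y)/\ep\big).
\end{equation}
Put $\Lambda_t=\int_0^Tw((X_u-X_t)/\ep)\,du$. We have $w(z)\le C\sum_{n\ge0}2^{-n(d+1)}\1_{\{|z|\le2^n\}}$, and $T\ep^d\le\tau$ because $dH\ge4$. Lemma \ref{occ} with $r=2^n\ep$ therefore gives
\begin{equation}\label{Lam}
\|\Lambda_t\|_p\le C_p\,\tau.
\end{equation}

\begin{lemma}\label{diag}
There are random variables $N_j$ with $q_j\le CN_j$ such that, for $k=1,\dots,4$,
$$
\sum_j\be\big(M_j^{2k}+N_j^k\big)\le C\eta^{2k}T\tau^{2k-1},\qquad\Big\|\sum_jM_j^2\Big\|_2\le C\eta^2T\tau.
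$$
If $H>1/2$, then moreover $q(m)\le C\sum_jm_j^2N_j$ for all bounded $m$.
\end{lemma}

\begin{proof}
Set $N_j=\eta^2\int_0^Tw_j(X_t)^4R_t\,dt$, where $R_t=\tau+\Lambda_t$ if $H<1/2$, and
$$
R_t=\tau+\int_0^T\frac{\min(\ep^2,|X_t-X_s|^2)}{|t-s|^{2H}}\,ds\qquad\text{if }H>1/2.
$$
In both cases $\|R_t\|_p\le C_p\tau$. This is \eqref{Lam} in the first case, and follows by splitting the integral at $|t-s|=\tau$ in the second.

If $H>1/2$, we use $|g_j|\le C\eta\ep w_j^4$ and
$$|g_j(x)-g_j(y)|\le C\eta\min(\ep,|x-y|)\big(w_j(x)^4+w_j(y)^4\big).$$
Since $\ep^2T^{1-2H}\le\tau$, estimate \eqref{Rsmooth} and the Cauchy-Schwarz inequality in $j$ give $q(m)\le C\sum_jm_j^2N_j$. If $H<1/2$, we use $|g_j(x)||g_j(y)|\le C\eta^2\ep^2w_j(x)^4w((x-y)/\ep)$ in \eqref{Rrough}. Splitting at $|t-s|=\tau$ gives $q_j\le CN_j$.

By \eqref{w} we have $w_j(X_t)\int_0^Tw_j(X_u)\,du\le\Lambda_t$. So for $k\le4$, H\"older's inequality yields
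$$
\sum_jN_j^k\le\eta^{2k}\sum_j\Big(\int_0^Tw_j(X_u)\,du\Big)^{k-1}\int_0^Tw_j(X_t)^4R_t^k\,dt\le C\eta^{2k}\int_0^T\Lambda_t^{k-1}R_t^k\,dt.
$$
This bounds $\sum_j\be N_j^k$. The case $k=1$ also gives $\|\sum_jN_j\|_2\le C\eta^2T\tau$. The claims on the $M_j$ follow from the Burkholder-Davis-Gundy inequality, in its real and $\ell^2$-valued forms.
\end{proof}

For fixed $T$, the bound $w_j(x)\le w(j)/w(x/\ep)$ shows that $\sum_j\|N_j^{1/2}\|_p<\infty$. Hence the series over $j$ in \eqref{lik} and below converge absolutely, almost surely and in every $L^p$.

The next lemma bounds the interaction between the signs. For $H<1/2$ the kernel in \eqref{Rrough} is not integrable at infinity, and we have to exploit cancellations.

\begin{lemma}\label{inter}
With $M=(M_j)$ we have $\be\,q(M)\le C\eta^4$.
\end{lemma}

\begin{proof}
For $H>1/2$, Lemma \ref{diag} gives $\be\,q(M)\le C\sum_j\be(M_j^4+N_j^2)\le C\eta^4T\tau^3$. So let $1/4<H<1/2$. Then $q(M)\le C\cn(f)$, where $f_t=\sum_jM_jg_j(X_t)$.

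\smallskip\noindent\emph{Step 1: Decomposition of $f$.}
In this proof $D$ and $\delta$ refer to $W$, so that $M_j=\delta(\cR g_j(X))$. By \eqref{Rrough}, $\cR$ is bounded on $L^2(0,T)$. The derivative of $X_t$ in the direction $\cR v$ is $\int_0^Te_t(r)v_r\,dr$, where $e_t(r)=e^{-\lambda(t-r)}\1_{\{r\le t\}}$.

Let $\Phi_i$ be the $i$-th row of $\Phi$, and let $F=(\operatorname{div}\Phi_i)_{i\le d}$, which is an odd function. Put $u^{t,i}_s=\Phi_i((X_t-X_s)/\ep)$. The product rule and \eqref{Phi} give
\begin{equation}\label{f}
f_t=\eta^2(\ep^2y_t+\ep z_t),\qquad y^i_t=\delta(\cR u^{t,i}),\qquad z_t=\int_0^te^{-\lambda a}F\Big(\frac{X_t-X_{t-a}}\ep\Big)da.
\end{equation}
For any Schwartz function $\phi$, the variance bound of Lemma \ref{occ} implies
$$\be|\phi((X_t-X_s)/\ep)|^2\le C\min\big\{1,(\tau/(|t-s|\wedge1))^{dH}\big\}.$$
Since $dH\ge16$ and $\tau^{16}=(\tau/T)^4$, it follows that for $s,t\in[0,T]$,
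\begin{equation}\label{vp}
\|\phi((X_t-X_s)/\ep)\|_2\le C\varpi(t-s),\qquad\varpi(a):=(1+|a|/\tau)^{-2}.
\end{equation}

\smallskip\noindent\emph{Step 2: The divergence term.}
The covariance of two divergences is $\be\,\delta(u)\delta(u')=\be\la u,u'\ra+\be\tr(Du\circ Du')$, see \cite[Section 1.3]{Nu}. The map which sends $v$ to the derivative of $u^{t,i}$ in the direction $\cR v$ is the integral operator with kernel
$$
K^{t,i}(s,r)=\ep^{-1}\nabla\Phi_i\big((X_t-X_s)/\ep\big)\,\big(e_t(r)-e_s(r)\big).
$$
By cyclicity of the trace we obtain
\begin{equation}\label{cov}
\be\,y^i_ty^i_{t'}=\be\la\cR u^{t,i},\cR u^{t',i}\ra_{L^2}+\be\iint\tr\big(K^{t,i}(s,s')K^{t',i}(s',s)\big)\,ds\,ds'.
\end{equation}
We integrate \eqref{cov} against $|t-t'|^{-2H}$ and write $a=s-t$, $a'=s'-t'$.

The kernel $|t|^{-2H}$ has a positive Fourier transform. We may thus apply \eqref{Rrough} to the Fourier transform of $u^{t,i}$ in $t$. This bounds the contribution of the first term by
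$$
C\,\be\int_{[0,T]^4}\frac{|u^{t,i}_s|\,|u^{t',i}_{s'}|}{|t-t'|^{2H}|s-s'|^{2H}}\le CT\iint_{\R^2}\varpi(a)\varpi(a')|a-a'|^{1-4H}\,da\,da'\le CT\tau^{3-4H}.
$$
Here we used \eqref{vp} and, for $1/4<H<1/2$,
\begin{equation}\label{riesz}
\int_\R|r|^{-2H}|r+x|^{-2H}\,dr=C|x|^{1-4H}.
\end{equation}

As for the second term, $K^{t,i}(s,r)$ vanishes when $r>\max(s,t)$. So the integrand in \eqref{cov} vanishes unless $|t-t'|\le|a|+|a'|$. By \eqref{vp}, its contribution is at most
$$
C\ep^{-2}T\iint_{\R^2}\varpi(a)\varpi(a')(|a|+|a'|)^{1-2H}\,da\,da'\le CT\tau^{3-4H}.
$$
Consequently $\ep^4\,\be\cn(y)\le CT\tau^3=C$.

\smallskip\noindent\emph{Step 3: The term $z$.}
Fix $a\in(0,T)$. Put $\Delta B_t=B^1_t-B^1_{(t-a)^+}$, and define $\Delta X_t$ likewise. We have $|\be\,\Delta B_t\Delta B_{t'}|\le Ca^2(a+|t-t'|)^{2H-2}$. By \eqref{ou}, $\Delta X_t=\Delta B_t-\lambda\int_0^te^{-\lambda(t-u)}\Delta B_u\,du$. Since $H<1/2$, it follows that
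$$
\iint_{[0,T]^2}|\be\,\Delta X_t\Delta X_{t'}|\le4\iint_{[0,T]^2}|\be\,\Delta B_t\Delta B_{t'}|\le CTa^{1+2H}.
$$
By Lemma \ref{occ}, the correlation coefficient $\varrho(t,t')$ of $\Delta X_t$ and $\Delta X_{t'}$ therefore satisfies $\iint_{[a,T]^2}|\varrho|\le CTa(1+a)^{2H}$.

The process $F^a_t=F((X_t-X_{t-a})/\ep)\1_{\{t\ge a\}}$ is centred, because $F$ is odd. Expanding in Hermite polynomials gives Gebelein's inequality
$$|\be\la F^a_t,F^a_{t'}\ra|\le|\varrho(t,t')|\,\|F^a_t\|_2\|F^a_{t'}\|_2.$$
We use $|\varrho|\le1$ where $|t-t'|\le a$, and $|t-t'|^{-2H}\le a^{-2H}$ elsewhere. With \eqref{vp}, this yields $\be\cn(F^a)\le C\varpi(a)^2Ta^{1-2H}(1+a)^{2H}$. By Minkowski's inequality,
$$
(\be\cn(z))^{1/2}\le C\sqrt T\int_0^\infty e^{-\lambda a}(1+a)^H\varpi(a)\,a^{1/2-H}\,da\le C\sqrt T\,\tau^{3/2-H}.
$$
Hence $\ep^2\,\be\cn(z)\le C$, and the lemma follows from \eqref{f}.
\end{proof}

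\begin{remark}\label{quarter}
The condition $H>1/4$ is used only in \eqref{riesz}, where it ensures convergence at infinity. It is thus a low-frequency condition, unlike the rough path threshold at the same value.
\end{remark}

\begin{lemma}\label{entropy}
We have $\KL(\mathbb Q\,|\,\mathbb P)\le C\eta^4$.
\end{lemma}

\begin{proof}
The entropy of a sign with mean $x$, relative to a fair sign, is
$$\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le\frac{x^2}2+x^4.$$
Under $\mathbb Q$, the conditional mean of $q(\sigma)$ given $X$ is $q(\overline m)+\sum_j(1-\overline m_j^2)q_j$. So \eqref{lik} gives
$$
\KL(\mathbb Q\,|\,\mathbb P)\le\be\sum_j\Big(\frac{\overline m_j^2}2+\overline m_j^4-\overline m_jM_j+\frac{q_j}2\Big)+\frac12\,\be\,q(\overline m).
$$
By It\^o's isometry, $\be q_j=\be M_j^2$. Hence the quadratic terms cancel on $\Omega_0$, and
$$
\KL(\mathbb Q\,|\,\mathbb P)\le\frac12\,\be\Big(\1_{\Omega_0^c}\sum_jM_j^2\Big)+\sum_j\be M_j^4+\frac12\,\be\,q(M).
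$$
The last two terms are at most $C\eta^4$ by Lemmas \ref{diag} and \ref{inter}. Moreover $\bp(\Omega_0^c)\le2^8\sum_j\be M_j^8\le C\eta^8\tau^4$. By the Cauchy-Schwarz inequality, the first term is at most $C\eta^4\tau^2\cdot\eta^2T\tau=C\eta^6$.
\end{proof}

In what follows, $\ce_T(b)$ is regarded as a function of $b$ and of the observed path.

\begin{lemma}\label{sep}
There is $p_0>0$, independent of $\eta$, such that for $T\ge T_0(\eta)$,
$$\mathbb Q\big(\ce_T(b_\sigma)-\ce_T(b_0)\ge\eta^2\ep^2/4\big)\ge p_0.$$
\end{lemma}

\begin{proof}
The difference equals $\Xi+\frac2T\sum_j\sigma_jI_j$, where
$$
\Xi=\frac1T\int_0^T|g_\sigma(X_t)|^2\,dt,\qquad I_j=\int_0^T\la b_0(X_t),g_j(X_t)\ra\,dt.
$$
Given $X$, the signs are independent with variance at least $3/4$. So $\be_{\mathbb Q}\Xi\ge\frac34\eta^2\ep^2$ by \eqref{Phi}. Since also $\Xi\le C\eta^2\ep^2$, there is a constant $p_0>0$ with $\mathbb Q(\Xi\ge\eta^2\ep^2/2)\ge2p_0$.

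Next, \eqref{Phi} gives $\sum_jI_j^2\le C\ep^2\int_0^T|X_t|^2\Lambda_t\,dt$, whose mean is at most $C\ep^2T\tau$ by \eqref{Lam}. Writing $\sigma_j=\overline m_j+(\sigma_j-\overline m_j)$, we get
$$
\be_{\mathbb Q}\Big|\frac1T\sum_j\sigma_jI_j\Big|\le\frac1T\Big(\Big(\be\sum_jM_j^2\Big)^{1/2}+1\Big)\Big(\be\sum_jI_j^2\Big)^{1/2}\le C\ep\tau.
$$
This is $o(\ep^2)$ because $H<1$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: The rate $T^{-2H/3}$.}
Let $H>1/4$ and $d\ge d_H$. Fix $\eta$ so small that the bound of Lemma \ref{entropy} is at most $p_0^2/2$. Lemmas \ref{lecam} and \ref{sep} then give \eqref{low2} with $T^{-2H/3}$ in place of $\widetilde r_T$. This proves \eqref{low2} for $H<3/4$. If $H<3/5$, then \eqref{up2} shows that $\|\ce_T(b)-\ce(b)\|_2=o(T^{-2H/3})$ uniformly over $\cb_d$. So \eqref{low1} follows in this range.

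\smallskip
In the remaining two steps, $H>1/2$ and $d\ge1$ is arbitrary. Let $\mathsf e$ be the first unit vector. By \eqref{Rsmooth} and \eqref{girs},
\begin{equation}\label{shift}
\KL(P_b\,|\,P_{b+m\mathsf e})\le Cm^2T^{2-2H},\qquad m\in\R.
\end{equation}
We apply Lemma \ref{lecam} with a one-point prior and a new small constant $\eta$.

\smallskip\noindent\emph{Step 2: The rate $T^{2H-2}$ for $\ce_T$.}
Take $m=\eta T^{H-1}$. Under $P_{b_0}$,
$$
\ce_T(b_0+m\mathsf e)-\ce_T(b_0)=m^2-\frac{2\lambda m}T\int_0^TX^1_t\,dt.
$$
By symmetry, this is at least $m^2$ with probability $1/2$. Together with \eqref{shift}, this proves \eqref{low2} for $H\ge3/4$.

\smallskip\noindent\emph{Step 3: The rate $T^{H-1}$ for $\ce$.}
Choose $\zeta\in\mathcal C^1(\R)$ with $-c_2\le\zeta'\le-c_1$, such that $\zeta'=-c_1$ near $-\infty$ and $\zeta'=-c_2$ near $+\infty$. For $z\in\R$, let
$$
b^z(x)=\big(\zeta(x_1+z)-\zeta(z),\,-\lambda x_2,\dots,-\lambda x_d\big).
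$$
As $z\to-\infty$ or $z\to+\infty$, the drift $b^z\in\cb_d$ converges pointwise to a linear drift $\widetilde b$ with first coordinate $-c_1x_1$ or $-c_2x_1$, and $|b^z-\widetilde b|(x)\le c_2|x|$. By contractivity, the corresponding stationary solutions $\overline Y^z$ and $\widetilde Y$ satisfy
$$
|\overline Y^z_0-\widetilde Y_0|\le\int_0^\infty e^{-c_1s}\,|b^z-\widetilde b|(\widetilde Y_{-s})\,ds.
$$
So $\ce(b^z)\to\ce(\widetilde b)$ by dominated convergence. The two limits differ by $H\Gamma(2H)(c_2^{2-2H}-c_1^{2-2H})>0$. Hence there are $z_0<z_1$ with $\ce(b^{z_0})\ne\ce(b^{z_1})$.

Subdividing $[z_0,z_1]$, we find for large $T$ two points $z,z'$ such that
$$|z-z'|\le\eta T^{H-1},\qquad|\ce(b^z)-\ce(b^{z'})|\ge c\,\eta T^{H-1}.$$
Put $m=\zeta(z)-\zeta(z')$, so that $|m|\le c_2\eta T^{H-1}$. The drift $b^z+m\mathsf e$ belongs to $\cb_d$ and is a spatial translate of $b^{z'}$. It therefore has the same value of $\ce$ as $b^{z'}$. Lemma \ref{lecam} and \eqref{shift}, applied to $b^z$ and $b^z+m\mathsf e$, now prove \eqref{low1} for $H\ge3/5$.
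\end{proof}

\end{document}
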